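# Reserving Integral Resilient Capacity within a Factor 3/2 under a Uniform Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer capacities are to be reserved at minimum cost on the arcs of a directed network, so that a flow of value T from s to t survives the loss of any single arc. When all arcs have the same upper bound, or no upper bound, Brightwell, Oriolo and Shepherd approximate this NP-hard problem within a factor 2. In the same setting we give a polynomial time algorithm with factor 3/2.

Our reservation also costs at most ⌈3T/2⌉/T times the fractional optimum. For even T this is 3/2, and for T = 2 no smaller constant is possible. If the upper bounds may differ from arc to arc, no constant factor is achievable in polynomial time unless P = NP.

## 1 Introduction and Definitions

This paper concerns the cost of protecting a single connection against the failure of one arc. Capacity is bought in advance at a per-unit price that depends on the arc. Whichever arc later fails, what remains must carry T units from the source to the destination.

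Brightwell, Oriolo and Shepherd showed in [5] that the fractional problem is solvable by linear programming, while the integral problem is NP-hard. In [6] they added an upper bound λ, common to all arcs. They proved that a cheapest resilient acyclic flow can be computed efficiently, also in the integral case, and that it costs at most twice the optimum. To our knowledge, 2 has remained the best constant for the integral problem with T part of the input, even without upper bounds. More is known for fixed T. Pašić et al. [8] solve the unbounded case T = 2 exactly. Zhao, Tao and Xiao [9] solve the problem exactly for each fixed T, with a running time whose exponent grows with T.

Here we lower the factor to 3/2, for every T and every uniform bound λ. Acyclic flows cannot achieve this, so we also use *islands*: stretches on which one unit of traffic is duplicated along two disjoint routes. Islands appear in the work on T = 2 by Babarczi et al. [3] and Pašić et al. [8]. A similar device is used for fault-tolerant paths by Adjiashvili et al. [1]. Our contributions are a way of using islands under an upper bound, and a lower bound comparing the result with every resilient reservation.

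We follow the terminology of [6]. The network is a digraph $D=(V,A)$, possibly with parallel arcs, with source $s$, destination $t$ and non-negative rational costs $c_a$. The demand $T$ and the bound $\lambda$ are positive integers given in binary. An *$(s,t)$-set* is a set $S\subseteq V$ containing $s$ but not $t$. The sets of arcs leaving and entering $S$ are $\delta^+(S)$ and $\delta^-(S)$. A vector $x\ge 0$ on $A$, or *reservation*, is *$T$-resilient* if

$$x(\delta^+(S)-e)\ge T\quad\text{for each $(s,t)$-set $S$ and each arc $e$.}\tag{1}$$

It is *bounded* if $x_a\le\lambda$ for all $a$. Truncating at $T$ preserves (1), so we assume $\lambda\le T$; the case $\lambda=T$ is the unbounded problem. We assume that a bounded $T$-resilient vector exists. We write $\mathrm{OPT}_f$ for the least cost of such a vector, and $\mathrm{OPT}$ for the least cost of an integral one.

Paths are *diverse* if they are arc-disjoint. For a path $Q$, we write $\chi(Q)$ for its incidence vector, $c(Q)$ for its cost and $Q[u,v]$ for its subpath from $u$ to $v$. We put $\xi^+=\max\{\xi,0\}$. The standard facts that we use about minimum cost flows can be found in [2].

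The plan is as follows. Section 2 reviews flow-reservations, which suffice when $\lambda\le T/2$. Section 3 gives the algorithm for $\lambda>T/2$ and proves that its output is resilient. Section 4 develops the lower bound and ends with the main result, Theorem 9: the output $y$ satisfies

$$cy\le\frac32\,\mathrm{OPT}\qquad\text{and}\qquad cy\le\frac{\lceil 3T/2\rceil}{T}\,\mathrm{OPT}_f .$$

Section 5 shows that the uniformity of the bound cannot be dropped.

## 2 Flow-Reservations

An $(s,t)$ flow of value $T+\lambda$ with at most $\lambda$ on each arc is a bounded $T$-resilient vector. Proposition 8 of [6] bounds the cost of a cheapest such flow by doubling an optimal reservation. When $\lambda$ is small, the same argument works with a smaller multiplier.

**Lemma 1** *There is an $(s,t)$ flow of value $T+\lambda$ with capacities $\lambda$. A cheapest one may be taken integral, and costs at most $(1+\lambda/T)\,\mathrm{OPT}_f$.*

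**Proof.** Let $x$ be bounded and $T$-resilient, and put $x'_a=\min\{(1+\lambda/T)x_a,\lambda\}$, so that $x'\ge x$. Let $S$ be an $(s,t)$-set. If some $e\in\delta^+(S)$ has $x'_e=\lambda$, then $x'(\delta^+(S))\ge\lambda+x(\delta^+(S)-e)\ge\lambda+T$. Otherwise $x'(\delta^+(S))=(1+\lambda/T)\,x(\delta^+(S))\ge T+\lambda$. Thus $x'$ supports a flow of value $T+\lambda$. Integrality holds because $T$ and $\lambda$ are integers. □

This gives the factor 3/2 when $\lambda\le T/2$. For $\lambda=T$, a variant of an example in [5, 6] shows the limit of the method. Take two arcs of cost 0 from $s$ to a node $u$, and many arcs of cost 1 from $u$ to $t$. Every resilient acyclic flow costs at least $2T$, whereas $\mathrm{OPT}=T+1$. A good reservation has to be heavy at the bottleneck and light elsewhere.

## 3 Reservations with Islands

In this section and the next, $T/2<\lambda\le T$. We set

$$h=\lceil T/2\rceil,\qquad r=\lfloor T/2\rfloor,\qquad k=\lambda-h\ge0 .$$

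We also assume that all costs are positive integers. This assumption is removed in the proof of Theorem 9.

Let $P_1,P_2$ be a cheapest pair of diverse $(s,t)$ paths, and let $P=P_1\cup P_2$. Arcs outside $P$ are *side arcs*. A path made of side arcs, possibly with no arcs at all, is a *side path*. We shall reserve $h$ units on $P$ and route $r$ further units through an auxiliary network $N$.

Note that $P_2$ is a shortest $(s,t)$ path in the digraph $D-P_1$ obtained by deleting the arcs of $P_1$. For each node $v$, fix a shortest $(v,t)$ path $R_v^+$ and a shortest $(s,v)$ path $R_v^-$ in $D-P_1$, whenever these exist. Subpaths of $P_2$ are shortest, so we may choose $R_v^+$ to be a side path followed by a final segment of $P_2$. Likewise we choose $R_v^-$ to be an initial segment of $P_2$ followed by a side path.

The network $N$ has four layers, with nodes $v^0,v^1,v^2,v^3$ for each $v\in V$. Each arc $\alpha$ of $N$ carries a vector $g(\alpha)\in\mathbb Z^A$, and its cost is $\gamma_\alpha=c\,g(\alpha)$.

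- Layer 0 is the residual network of $P$. A side arc $a=(u,v)$ gives an arc $(u^0,v^0)$ with vector $\chi(a)$. An arc $a=(u,v)$ of $P$ gives its *reversal* $(v^0,u^0)$, with vector $-\chi(a)$.
- Layers 1 and 3 each contain a copy of every side arc, and layer 2 contains a copy of $P_1$. A copy of $a$ has vector $\chi(a)$. The arcs within these three layers are called *narrow*.
- There is a link $(v^0,v^1)$ with vector $\chi(R_v^+)-\chi(P_2)$ whenever $R_v^+$ exists. There is a link $(v^3,v^0)$ with vector $\chi(R_v^-)$ whenever $R_v^-$ exists. For $v$ on $P_1$, there are links $(v^1,v^2)$ and $(v^2,v^3)$ with vector 0.

Narrow arcs have capacity $k$, and all other arcs have infinite capacity. We extend $g$ linearly to paths and flows in $N$.

```
ISLANDS
{
    Find a cheapest pair P_1, P_2 of diverse (s,t) paths and build N
    Find an integral minimum cost flow f of value r from s^0 to t^0 in N
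    Cancel flow around cycles until the support of f is acyclic
    Set ŷ = h χ(P) + g(f)
    Output the vector y with y_a = min{ŷ_a, λ}
}
```

The flow $f$ exists. If $\lambda<T$, every cut of $D$ has at least three arcs, so layer 0 contains an $(s^0,t^0)$ path. If $\lambda=T$, then $k=r$, and all the flow can be sent along the copy of $P_1$. The minimum is finite, since a cycle with no narrow arc has non-negative cost. Indeed, such a cycle either lies in layer 0, which has no negative cycle, or has the form $v^0v^1v^2v^3v^0$, with cost $c(R_v^-)+c(R_v^+)-c(P_2)\ge0$.

By the optimality conditions, there is an integral potential $\Pi$ on the nodes of $N$, with $\Pi(s^0)=0$, that has the following properties for every optimal $f$. Along an arc $\alpha$ in the support of $f$, $\Pi$ increases by at least $\gamma_\alpha$. Along an unsaturated arc, it increases by at most $\gamma_\alpha$.

For $\alpha=(\xi,\eta)$, define the *toll* $w_\alpha=(\Pi(\eta)-\Pi(\xi)-\gamma_\alpha)^+$. Only saturated narrow arcs can have a positive toll. Let $w$ be the sum of all tolls, and put $\pi(v)=\Pi(v^0)$ and $L=\pi(t)$. Then

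$$c\,g(f)=rL-kw,\tag{2}$$

and for each arc $a=(u,v)$ of $D$,

$$\pi(v)-\pi(u)\le c_a\ \text{ if } a\notin P,\qquad \pi(v)-\pi(u)\ge c_a\ \text{ if } a\in P.\tag{3}$$

In particular, $\pi$ increases strictly along $P_1$ and $P_2$.

### 3.1 The Structure of Islands

For the moment, let $f$ be any optimal flow. An *excursion* from $u$ to $v$ is a path or cycle in the support of $f$ that starts with the link $(u^0,u^1)$, ends with the link $(v^3,v^0)$, and otherwise avoids layer 0. An *island* is an excursion containing a narrow arc. Any other excursion has $u=v$. A *step* is either an excursion or an arc of layer 0 in the support of $f$.

The parts of an island in layers 1, 2 and 3 give a side path $E_1$ from $u$ to a node $u_1$, a segment $M_1=P_1[u_1,v_1]$, and a side path $X_1$ from $v_1$ to $v$. Let $E_2$ be the initial side path of $R_u^+$, ending at the node $u_2$ of $P_2$. Let $X_2$ be the final side path of $R_v^-$, starting at the node $v_2$ of $P_2$.

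For an arc $a=(p,q)$ of $D$, put $\sigma(a)=\Pi(q^1)$ and $\tau(a)=\Pi(p^3)$. These numbers do not depend on any island.

**Lemma 2** *Let $J$ be an island from $u$ to $v$. Then $u_2$ strictly precedes $v_2$ on $P_2$. Put $M_2=P_2[u_2,v_2]$, and let $Q_i$ be the walk $E_iM_iX_i$ from $u$ to $v$. The following hold.*

*(i) There is a non-integer $\mu(J)$ such that $\pi<\mu(J)$ on $E_1$ and $E_2$, and $\pi>\mu(J)$ on $X_1$ and $X_2$. No step leads from a node with $\pi>\mu(J)$ to a node with $\pi<\mu(J)$.*

*(ii) If $p$ is a node of $E_1$ or $E_2$, and $q$ is a node of $X_1$ or $X_2$, then*
$$\pi(u_1)+\pi(u_2)<\pi(p)+\pi(q)<\pi(v_1)+\pi(v_2).$$

*(iii) If $a_1\in E_1$ and $a_2\in E_2$, then $\sigma(a_2)<\sigma(a_1)$. If $a_1\in X_1$ and $a_2\in X_2$, then $\tau(a_1)<\tau(a_2)$.*

*(iv) The walks $Q_1$ and $Q_2$ together use no arc twice, and $g(J)=\chi(Q_1)+\chi(Q_2)$.*

**Proof.** Since $J$ lies in the support of $f$, its cost is at most $\pi(v)-\pi(u)$. Suppose that $u_2$ does not strictly precede $v_2$. Then $E_2$, the reversal of $P_2[v_2,u_2]$, and $X_2$ form a walk from $u^0$ to $v^0$ in layer 0. Its cost equals that of the first and last links of $J$, and so is less than the cost of $J$. This contradicts (3). Hence $M_2$ is non-empty, and

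$$c(Q_1)+c(Q_2)\le\pi(v)-\pi(u).\tag{4}$$

(i) Let $p$ maximize $\pi$ on $E_1\cup E_2$, and let $q$ minimize $\pi$ on $X_1\cup X_2$. By (3), $c(E_1)+c(E_2)\ge\pi(p)-\pi(u)$ and $c(X_1)+c(X_2)\ge\pi(v)-\pi(q)$. So (4) gives

$$\pi(q)-\pi(p)\ge c(M_1)+c(M_2)>c(M_1).$$

Along each $M_i$, the potential climbs across the whole interval $[\pi(p),\pi(q)]$. Call an arc of $P$ *tight* if it satisfies (3) with equality. Some arc of $M_1$ is not tight, so the tight arcs of $M_1\cup M_2$ span intervals of total length less than $\pi(q)-\pi(p)$. Choose a non-integer $\mu(J)$ between $\pi(p)$ and $\pi(q)$ that is spanned by none of them. It is then spanned by no tight arc of $P$.

In particular, $\pi$ increases from the start to the end of every island. It also increases along side arcs of layer 0 in the support. So the only steps that decrease $\pi$ are reversals. A reversal in the support is that of a tight arc, and does not cross $\mu(J)$.

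(ii) Suppose that $p$ lies on $E_i$. Then

$$c(E_i)\ge\pi(u_i)-\pi(p),\quad c(E_{3-i})\ge\pi(u_{3-i})-\pi(u),\quad c(X_1)+c(X_2)\ge\pi(v)-\pi(q).$$

Adding these, and using (4) and $c(M_2)>0$, gives the first inequality. For the second, suppose that $q$ lies on $X_i$, and add

$$c(X_i)\ge\pi(q)-\pi(v_i),\quad c(X_{3-i})\ge\pi(v)-\pi(v_{3-i}),\quad c(E_1)+c(E_2)\ge\pi(p)-\pi(u).$$

(iii) The potential $\Pi$ increases strictly along narrow arcs in the support. So $\sigma>\Pi(u^1)$ on $E_1$, and $\tau<\Pi(v^3)$ on $X_1$. A node $p$ of $E_2$ has $c(R_u^+)=c(E_2[u,p])+c(R_p^+)$, whence

$$\Pi(p^1)\le\pi(p)+c(R_p^+)-c(P_2)\le\pi(u)+c(R_u^+)-c(P_2)=\Pi(u^1).$$

Similarly, a node $q$ of $X_2$ has $\Pi(q^3)\ge\pi(q)-c(R_q^-)\ge\pi(v)-c(R_v^-)=\Pi(v^3)$.

(iv) By (iii), $E_1$ and $E_2$ share no arc, and neither do $X_1$ and $X_2$. By (i), no $E_i$ meets any $X_j$. Finally, $M_1$ and $M_2$ are diverse and contain no side arc. The formula for $g(J)$ follows from the definition of the links. □

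By (i), no cycle in the support of $f$ contains an island. All other cycles have non-negative cost. So the cancellation in ISLANDS preserves optimality, and from now on the support of $f$ is acyclic.

An $(s^0,t^0)$ path in the support is a *route*. It is a sequence of arcs of layer 0 and islands, and $f$ is a sum of $r$ routes. For a route $W$, put $y^W=\chi(P)+g(W)$. Then $y^W$ is the sum of the vectors of the islands of $W$ and of a 0–1 vector $z^W$. The latter equals 1 on the side arcs that $W$ uses in layer 0, and on the arcs of $P$ whose reversals $W$ does not use.

Let $S$ be an $(s,t)$-set. A step from $u$ to $v$ *leaves* $S$ if $u\in S$ and $v\notin S$, and *enters* $S$ if $u\notin S$ and $v\in S$. If $n^+$ islands of $W$ leave $S$ and $n^-$ enter it, then counting the net crossings of $P_1$, $P_2$ and $W$ gives

$$z^W(\delta^+(S))-z^W(\delta^-(S))+n^+-n^-=3.\tag{5}$$

**Lemma 3** *The vector $\hat y$ is $T$-resilient.*

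**Proof.** Fix $S$ and $e$. By Lemma 2(iv), each island of $W$ leaving $S$ contributes at least 1 to $y^W(\delta^+(S)-e)$. So (5) gives $y^W(\delta^+(S)-e)\ge z^W(\delta^+(S))-1+n^+\ge2$. Now $\hat y$ is the sum of $r$ vectors $y^W$ and of $(h-r)\chi(P)$, and $2r+(h-r)=T$. □

### 3.2 Respecting the Upper Bound

It remains to show that truncation at $\lambda$ does no harm. The danger is a cut in which nearly all the capacity lies on two arcs. Fix an $(s,t)$-set $S$ and distinct arcs $e,e'\in\delta^+(S)$. Call a route $W$ *pinched* if $y^W$ vanishes on $\delta^+(S)-e-e'$.

**Lemma 4** *Every pinched route contains an island, and any two pinched routes have a narrow arc in common.*

**Proof.** Call an island *critical* if it belongs to a pinched route and leaves $S$. A pinched route $W$ has $z^W(\delta^+(S))\le2$, so by (5) it contains a critical island.

Let $J$ be critical. By Lemma 2(iv), one of its walks $Q_1,Q_2$ contains $e$ and the other contains $e'$. Each walk stays in $S$ before that arc and outside $S$ after it. Define the *type* of $J$ to be the set $\{e,e'\}\cap(E_1\cup E_2)$. By Lemma 2(i), a side arc among $e,e'$ belongs to the type exactly when its ends have $\pi<\mu(J)$. The types that occur are therefore nested, and there are at most three of them.

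*Claim.* Critical islands $J$ and $\tilde J$ of the same type share a narrow arc.

We mark the objects belonging to $\tilde J$ with a tilde. If $Q_1$ and $\tilde Q_1$ contain the same one of $e,e'$, then the two islands use it in the same layer, and we are done. Otherwise we may assume that $e\in Q_1\cap\tilde Q_2$ and $e'\in Q_2\cap\tilde Q_1$. Both are then side arcs. If the type is $\{e,e'\}$, Lemma 2(iii) gives $\sigma(e')<\sigma(e)<\sigma(e')$. If the type is empty, $\tau$ gives a similar contradiction.

In the remaining case, by symmetry, the type is $\{e'\}$. Then $M_1$ and $\tilde M_2$ lie in $S$, while $\tilde M_1$ and $M_2$ lie outside $S$. So $M_i$ and $\tilde M_i$ are disjoint segments of $P_i$, spanning the values $\mu(J)$ and $\mu(\tilde J)$ respectively. If $\mu(J)\le\mu(\tilde J)$, then $M_i$ precedes $\tilde M_i$ for both $i$, and so

$$\pi(v_1)+\pi(v_2)\le\pi(\tilde u_1)+\pi(\tilde u_2).$$

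This contradicts Lemma 2(ii), applied to both islands with $p$ the head of $e'$ and $q$ the tail of $e$. If $\mu(J)>\mu(\tilde J)$, the same argument applies with the islands exchanged. *(End of Claim.)*

A route repeats no arc, so its critical islands have distinct types. Let $W$ and $\tilde W$ be pinched. If each has at least two critical islands, then they have a type in common, and the Claim applies. So suppose that $W$ has just one critical island $J$. Then (5) forces

$$z^W_e=z^W_{e'}=1,\qquad z^W(\delta^-(S))=0,\qquad n^-=0 .$$

This has two consequences.

(a) The steps of $W$ entering $S$ are exactly the reversals of the arcs of $P$ in $\delta^+(S)-e-e'$. Every pinched route contains all of these reversals.

(b) Every arc of layer 0 that leaves $S$ and lies on a pinched route lies on $W$. Indeed, such an arc is either a side arc among $e,e'$ or the reversal of an arc of $P\cap\delta^-(S)$.

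Deleting the steps in (a) breaks $W$ into pieces, each with exactly one step leaving $S$. Let $K$ be the piece containing $J$. By (a), both ends of $K$ lie on $\tilde W$, and by acyclicity they occur there in the same order. Let $\tilde K$ be the part of $\tilde W$ between them. Replacing $K$ by $\tilde K$ in $W$ gives a route $W'$, again by acyclicity.

Some step of $\tilde K$ leaves $S$. If it were an arc of layer 0, then by (b) it would lie on $W$ outside $K$, and so would occur twice on $W'$. It is therefore a critical island $\tilde J$ of $\tilde W$.

Now consider a side arc among $e,e'$. Its copy in layer 0 lies on $W$ outside $K$. Apply Lemma 2(i) along $W$ and along $W'$. If the copy comes before $K$, its ends lie below both $\mu(J)$ and $\mu(\tilde J)$. If it comes after $K$, they lie above both. So $J$ and $\tilde J$ have the same type, and the Claim finishes the proof. □

**Theorem 5** *The output $y$ of ISLANDS is an integral bounded $T$-resilient vector, and $cy\le h\,c(P)+rL-kw$.*

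**Proof.** The cost bound follows from (2), so only resilience needs proof.

If $k\ge1$, we can write $f$ as a sum of $k$ integral flows, each at most 1 on every narrow arc. This is the usual integer decomposition property [4]. To see it, choose an integral flow $f'$ with $\lfloor f/k\rfloor\le f'\le\lceil f/k\rceil$, note that $f-f'$ is at most $k-1$ on narrow arcs, and repeat. Decompose these $k$ flows into routes. By Lemma 4, for any $S,e,e'$, at most $k$ of the resulting $r$ routes are pinched. The same holds for $k=0$, when there are no islands. Therefore

$$\hat y(\delta^+(S)-e-e')\ge r-k=T-\lambda.\tag{6}$$

Fix $S$, and let $e$ maximize $\hat y$ on $\delta^+(S)$. Then $e$ also maximizes $y$ there, so it suffices to check (1) for this arc. If no arc of $\delta^+(S)-e$ is truncated, use Lemma 3. If exactly one such arc $e'$ is truncated, use (6) and $y_{e'}=\lambda$. If two or more are truncated, use $2\lambda>T$. □

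## 4 A Lower Bound on the Cost of Resilience

Throughout this section, $x$ is an arbitrary bounded $T$-resilient vector, not necessarily integral. We bound $cx$ from below by adding up constraints (1). The level sets of $\pi$ supply some of the cuts, but they are weak where both $P_1$ and $P_2$ are cheap. We gather most such levels into windows, and use different cuts there.

For $j=1,\dots,L$, let $S_j=\{v:\pi(v)<j\}$. This is an $(s,t)$-set, and we say that the arcs of $\delta^+(S_j)$ *cross level $j$*. Each level is crossed by exactly one arc of each $P_i$. By (3), an arc $a\in P$ crosses at least $c_a$ levels. Choose $c_a$ of them, and say that $a$ *pays for* these. Let $\phi_i(j)$ be the number of levels up to $j$ paid for by arcs of $P_i$. Thus $\phi_i(\pi(v))=c(P_i[s,v])$ for $v$ on $P_i$. Define

$$G(j)=\phi_1(j)+\phi_2(j)-j\qquad(0\le j\le L).$$

Level $j$ is a *rise*, a *flat* or a *fall* according as $G(j)-G(j-1)$ is $1$, $0$ or $-1$. Equivalently, it is paid for by two arcs, one arc or none.

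A *fork* is a node $u$ together with side paths $E_i$ from $u$ to nodes $u_i$ of $P_i$, for $i=1,2$. A *join* is a node $v$ together with side paths $X_i$ from nodes $v_i$ of $P_i$ to $v$. These paths need not be disjoint or come from an island. The *values* of the fork and the join are, respectively, the integers

$$c(P_1[s,u_1])+c(P_2[s,u_2])-\pi(u)-c(E_1)-c(E_2),$$
$$c(P_1[s,v_1])+c(P_2[s,v_2])-\pi(v)+c(X_1)+c(X_2).$$

The node $s$ alone is a fork of value $0$, and $t$ alone is a join of value $G(L)$. We say that a fork, join or arc *lies in* an interval if $\pi$ maps all its nodes into that interval.

**Lemma 6** *Suppose that a fork lies in $[j_1,j_2]$ and a join lies in $[j_3,j_4]$, where $j_2<j_3$. Then the value of the fork minus the value of the join is at most the total toll on copies of arcs lying in $[j_1,j_4]$.*

**Proof.** Consider the path of $N$ from $u^0$ to $v^0$ that follows $E_1$ in layer 1, $P_1[u_1,v_1]$ in layer 2 and $X_1$ in layer 3. Its first link costs at most $c(E_2)-c(P_2[s,u_2])$, and its last link costs at most $c(P_2[s,v_2])+c(X_2)$. Its cost plus its tolls is at least $\pi(v)-\pi(u)$. Rearranging gives the result. □

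### 4.1 Windows

Consider an interval $[j,j']\subseteq[0,L]$ with integer ends, $j'\ge j+2$ and $G(j)=G(j')=\beta$. It is a *hill* if $G>\beta$ at all integers strictly between $j$ and $j'$, and a *valley* if $G<\beta$ at all of them. A hill is *clean* if every fork lying in $[j+1,j'-1]$ has value at most $\beta$. A valley is *clean* if every join lying in $[j+1,j'-1]$ has value at least $\beta$.

We divide $[0,L]$ into intervals greedily, starting from $j=0$. If a clean hill or valley $[j,j']$ starts at $j$, we take it, call it a *window*, and move to $j'$. Otherwise we take $[j,j+1]$, call level $j+1$ *open*, and move to $j+1$. The *levels of* an interval $[j,j']$ are $j+1,\dots,j'$.

Let $U$ be the number of open rises and $C$ the number of open falls. Windows and flats leave $G$ unchanged, so

$$U-C=G(L)=c(P)-L.\tag{7}$$

**Lemma 7** *$C\le w$.*

**Proof.** List the open rises and open falls in order, and consider a maximal run of consecutive falls in this list. Suppose that its first level is $j$ and its last is $j'$. The run then contains $G(j-1)-G(j')$ falls.

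Suppose that the run is immediately preceded in the list by a rise at level $i$. Then $G(i)=G(j-1)$ and $G(i-1)=G(j)$, so a hill starts at $i-1$ and ends no later than $j$. This hill is not clean, because level $i$ is open. Hence some fork lying in $[i,j-1]$ has value at least $G(i-1)+1=G(j-1)$. If no rise precedes the run, then $G(j-1)=0$, and the same conclusion holds with $i=0$ and the fork $s$.

Likewise, if the run is immediately followed by a rise at level $i'$, then a valley starts at $j'-1$ and ends no later than $i'$. It is not clean, so some join lying in $[j',i'-1]$ has value at most $G(j')$. If no rise follows, take $i'=L+1$ and the join $t$.

By Lemma 6, the length of the run is at most the total toll on copies of arcs lying in $[i,i'-1]$. These intervals are disjoint for different runs. □

Next we share out the arc costs among the intervals $I=[j,j']$ of the division.

- For $a\in P$, let $c^I_a$ be the number of levels of $I$ that $a$ pays for.
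- For a side arc $a$ lying in $[j+1,j'-1]$, let $c^I_a=c_a$.
- For any other side arc $a$, let $c^I_a$ be the number of levels of $I$ that $a$ crosses.

An arc of the second kind has no share in any other interval. So (3) gives

$$\sum_I c^I\le c.\tag{8}$$

The next lemma is the source of the constant 3/2.

**Lemma 8** *If $I$ is a window with $n$ levels, then $3\,c^Ix\ge2nT$.*

**Proof.** We use only (1), (3) and the fact that $I$ is clean. Reverse all arcs, exchange $s$ and $t$, and replace $\pi$ by $L-\pi$. This preserves (1), (3) and the cost shares, and replaces $G(j)$ by $G(L)-G(L-j)$. It turns a join of value $\kappa$ into a fork of value $G(L)-\kappa$, and hence turns clean valleys into clean hills. So we may assume that $I=[j_0,j_0+n]$ is a clean hill.

Within this proof, write $\phi_i(j)$ for $\phi_i(j_0+j)-\phi_i(j_0)$. Then $\phi_1(j)+\phi_2(j)\ge j$ for $0\le j\le n$, with equality at both ends. Put

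$$\ell(v)=\min\{n,(\pi(v)-j_0)^+\},\qquad V_I=\{v:0<\ell(v)<n\}.$$

We shall construct two potentials $\psi_1,\psi_2$. In each level set of $\psi_i$ we shall then let an arc of $P_{3-i}$ fail.

First we define non-decreasing integer functions $B_1,B_2$ on $\{0,\dots,n\}$ with

$$B_1(j)+B_2(j)=2j,\qquad B_i(j)\le2\phi_i(j).$$

Start from $B_i(0)=0$. At level $j$, raise both functions by 1 if this respects the upper bounds. Otherwise some $i$ has $B_i(j-1)=2\phi_i(j)$. In that case keep $B_i$ fixed and raise $B_{3-i}$ by 2. This is allowed because $2j-2\phi_i(j)\le2\phi_{3-i}(j)$.

The slack $d_i=2\phi_i-B_i$ is non-negative, vanishes at $0$ and $n$, and grows by at most 1 per level. Moreover,

$$\text{if $B_{3-i}$ is raised by 2 at level $j$, then } d_i(j)=0.\tag{9}$$

For $v\in V_I$, let $b_i(v)$ be the maximum of $\phi_i(\ell(v'))-c(E)$ over all side paths $E$ within $V_I$ from $v$ to a node $v'$ of $P_i$. Put $b_i(v)=-\infty$ if there is no such path or if $v\notin V_I$. Since the hill is clean,

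$$b_1(v)+b_2(v)\le\ell(v).\tag{10}$$

Define

$$\psi_i(v)=\max\{B_i(\ell(v)),\,2b_i(v)\}.$$

By (3), any path $E$ as above has $c(E)\ge(\ell(v')-\ell(v))^+\ge\phi_i(\ell(v'))-\phi_i(\ell(v))$. Thus $b_i(v)\le\phi_i(\ell(v))$, and

$$B_i(\ell(v))\le\psi_i(v)\le2\phi_i(\ell(v)),\quad\text{with equality throughout if } v\notin V_I.\tag{11}$$

If $v\in V_I$ lies on $P_i$, then $b_i(v)=\phi_i(\ell(v))$, and (10) gives $2b_{3-i}(v)\le2\ell(v)-2\phi_i(\ell(v))\le B_{3-i}(\ell(v))$. Together with (11), this shows that

$$\psi_i(v)=2\phi_i(\ell(v))\quad\text{and}\quad\psi_{3-i}(v)=B_{3-i}(\ell(v))\qquad\text{for all $v$ on $P_i$.}\tag{12}$$

For an arc $a=(u,v)$, write $\Delta_i(a)=\psi_i(v)-\psi_i(u)$.

*Claim.* Each side arc $a=(u,v)$ has $\Delta_1(a)^++\Delta_2(a)^+\le3c^I_a$.

Note that $c^I_a\ge(\ell(v)-\ell(u))^+$. We first show that $\Delta_i(a)\le2c^I_a$. The functions $B_i\circ\ell$ and $2\phi_i\circ\ell$ each increase by at most $2c^I_a$ along $a$. If either end of $a$ is outside $V_I$, the bound now follows from (11). If both ends are in $V_I$, it follows from $b_i(u)\ge b_i(v)-c_a$ and $c^I_a=c_a$.

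It remains to show that $\Delta_1(a)+\Delta_2(a)\le3c^I_a$. By (10), we cannot have $2b_i(v)>B_i(\ell(v))$ for both $i$. So assume, without loss of generality, that $\psi_2(v)=B_2(\ell(v))$. If $B_2$ is raised by at most 1 at every level $j$ with $\ell(u)<j\le\ell(v)$, then $\Delta_2(a)\le c^I_a$, and we are done. Otherwise (9) gives such a level with $d_1(j)=0$. Then

$$\psi_1(v)-B_1(\ell(v))\le d_1(\ell(v))\le\ell(v)-j\le c^I_a .$$

Since $\psi_1(u)+\psi_2(u)\ge2\ell(u)$, we get $\Delta_1(a)+\Delta_2(a)\le2\ell(v)+c^I_a-2\ell(u)\le3c^I_a$. *(End of Claim.)*

We have $\psi_i(s)=0$ and $\psi_i(t)=2\phi_i(n)$. So $\{v:\psi_i(v)<\theta\}$ is an $(s,t)$-set for each $\theta=1,\dots,2\phi_i(n)$. By (12), $\psi_i$ is non-decreasing along $P_{3-i}$, so exactly one arc of $P_{3-i}$ leaves this set. Apply (1) with that arc as $e$, and sum over $\theta$:

$$\sum_{a\notin P_{3-i}}\Delta_i(a)^+\,x_a\ge2\phi_i(n)\,T .$$

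Now add these inequalities for $i=1,2$. The right-hand sides total $2nT$. On the left, a side arc has coefficient at most $3c^I_a$, by the Claim. An arc of $P_i$ appears only in the $i$th sum, where its coefficient is $2c^I_a$ by (12). □

### 4.2 The Approximation Guarantee

**Theorem 9** *Let $D$ be a directed network with non-negative rational costs. Let $T$ and $\lambda$ be positive integers such that some $T$-resilient vector is bounded by $\lambda$ on every arc. Then one can find in polynomial time an integral $T$-resilient vector $y$, bounded by $\lambda$, with*

$$cy\le\frac32\,\mathrm{OPT}\qquad\text{and}\qquad cy\le\frac{\lceil3T/2\rceil}{T}\,\mathrm{OPT}_f .$$

**Proof.** For $\lambda\le T/2$, use Lemma 1. Otherwise, suppose first that the costs are positive integers, and run ISLANDS. It needs only shortest paths, two minimum cost flows, and at most one cycle cancellation per arc of $N$. By Theorem 5, Lemma 7 and (7),

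$$cy\le h(L+U-C)+rL-(\lambda-h)C=TL+hU-\lambda C.\tag{13}$$

Let $x$ be bounded and $T$-resilient. If $I$ consists of one open level $j$, then $c^Ix$ is the sum of $x$ over $\delta^+(S_j)$, omitting those arcs of $P$ that do not pay for $j$. Hence $c^Ix\ge T$ for a rise or a flat, and $c^Ix\ge T-\lambda$ for a fall. With Lemma 8 and (8), this gives

$$3cx\ge2T(L-U-C)+3TU+3(T-\lambda)C.\tag{14}$$

Combining (13) and (14),

$$2cy-3cx\le(2h-T)U-(T-\lambda)C\le(2h-T)U .$$

The open rises alone show that $cx\ge TU$. Therefore $cy\le\frac{T+h}{T}\,cx$, which is the second bound.

If $x$ is integral, every cut contains an arc with $x_e\ge1$, so $x(\delta^+(S_j))\ge T+1$. We may then add $3U$ to the right-hand side of (14). Since $2h-T\le1$, we obtain $2cy\le3cx$.

For general costs, scale them to be integers, and run the algorithm with costs $Mc_a+1$, where $M$ is a positive integer. Both bounds then hold for $c$ up to an additive error of $2\lambda|A|/M$. The denominator of $\mathrm{OPT}_f$ is bounded by a number with polynomially many digits, as it is the value of a linear program with a 0–1 constraint matrix and integral data. So a sufficiently large $M$, with polynomially many digits, makes the error smaller than any possible violation of either bound. □

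To see how sharp these bounds are, take $m\ge T+1$ parallel arcs of cost 1 from $s$ to $t$, with $\lambda=T$. Here $\mathrm{OPT}=T+1$ and $\mathrm{OPT}_f=Tm/(m-1)$. Letting $m$ grow shows that, for $T=1$ and $T=2$, no algorithm can improve the second bound of Theorem 9. In particular, the supremum of $\mathrm{OPT}/\mathrm{OPT}_f$ over uniformly bounded instances with even demand is exactly 3/2. On the same networks ISLANDS pays $\lceil3T/2\rceil$, so the first bound is asymptotically tight for this algorithm. We do not know whether another polynomial time algorithm achieves a smaller constant against $\mathrm{OPT}$.

## 5 Differing Upper Bounds

Finally, suppose that each arc $a$ has its own bound $\lambda_a$. It is shown in [6] that flow-reservations may then be arbitrarily far from optimal, and the existence of a strategy with good approximation properties is left open. For integral reservations, a short reduction rules out any constant factor. Adjiashvili et al. [1] prove an analogous hardness result for networks in which only some arcs can fail.

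**Proposition 10** *Unless P = NP, no polynomial time algorithm approximates the minimum cost of an integral $T$-resilient vector with $x_a\le\lambda_a$ within a constant factor, even when every $\lambda_a$ is 1 or 2. Here $T$ is part of the input.*

**Proof.** Take an instance of SET COVER with elements $1,\dots,n$ and sets $F_1,\dots,F_m$, and put $T=2n-1$. For each element $i$, create a node $v_i$, an arc $(s,v_i)$ with bound 2, and two parallel arcs $(v_i,t)$. For each set $F_j$, create a node $u_j$, an arc $(s,u_j)$ of cost 1, and arcs $(u_j,v_i)$ for $i\in F_j$. All unspecified bounds are 1 and all unspecified costs are 0.

We may assume that the arcs of cost 0 are reserved in full. They carry a flow of value $2n$, and only the failure of an arc $(s,v_i)$ can reduce this below $T$. After that failure, a flow of value $2n-1$ exists exactly when $(s,u_j)$ is reserved for some $F_j$ containing $i$. So these integral resilient reservations correspond to set covers, with cost equal to the size of the cover. SET COVER has no constant factor approximation unless P = NP [7]. □
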